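\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}
\newcommand{\acomp}{\alpha_{\texttt r}^{\rm COMP}}
\newcommand{\abal}{\alpha_{\texttt{r-bal}}^{\rm COMP}}

\title{Normalized Low-Degree Polynomials in Dense Hypergraphs\\ Attain Exactly the Two-Layer Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

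\begin{document}
\maketitle

\begin{abstract}
We determine which edge densities low-degree polynomial algorithms can produce in the random $r$-uniform hypergraph $H_r(n,p)$, for fixed $r\ge2$ and $p\in(0,1)$. The relevant vertex sets have size of order $k=(\log n)^{1/(r-1)}$. The \emph{profile} of a bounded number of such sets records their sizes and the edge counts among them. We assume the standard normalization $\E\|f\|^2=O(k)$, and allow the output to be chosen arbitrarily among the vertices with $|f_v|\ge1$.

We prove that, up to $o(1)$ error, polynomials of degree $o(\log^{r/(r-1)}n)$ attain only the profiles of \emph{two-layer algorithms}. Such an algorithm fixes a core in advance and accepts each other vertex according to its edges into the core. It is online and has degree $O(\log n)$, and its possible profiles form an explicit finite-dimensional set. Both ends of this range of degrees are sharp.

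The characterization gives exact thresholds throughout this range. For $\gamma$-balanced independent sets in dense $r$-partite hypergraphs, the low-degree threshold equals the online threshold of Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin. In $H_r(n,p)$, we compute the least attainable edge density at every size of order $k$, and it is bounded away from zero. In $G(n,1/2)$ it equals $1/4$ for sets of size $\xi\log_2n$ with $0<\xi\le2$, although the greedy algorithm attains density $0$ for $\xi<1$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the power of low-degree polynomials (LDPs) in two dense models. In $H_r(n,p)$, every $r$-subset of $[n]$ is an edge independently with probability $p$. In $H(r,n,p)$ there are $r$ parts of size $n$, and only the $r$-sets meeting every part can be edges. Throughout, $r$ and $p$ are fixed, unmarked logarithms are natural, and
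\[
b:=\frac1{1-p},\qquad k:=(\log n)^{1/(r-1)}.
\]

Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin~\cite{DDKMS} determined what \emph{online} algorithms achieve in these models. The thresholds for independent sets in $H_r(n,p)$ and for $\gamma$-balanced independent sets in $H(r,n,p)$ are, respectively,
\[
\acomp=\bigl((r-1)!\log_bn\bigr)^{\frac1{r-1}}
\qquad\text{and}\qquad
\abal=\Bigl(\frac{\max_i\gamma_i}{\prod_i\gamma_i}\log_bn\Bigr)^{\frac1{r-1}}.
\]
For graphs, the first is the greedy bound in Karp's problem~\cite{Karp}.

\subsection{Comparison between Online Algorithms and Low-Degree Polynomials}

In sparse random hypergraphs, LDPs exhibit the same gaps that online algorithms exhibit in dense ones~\cite{Wein,PW,DW}. Their role in dense models is less clear. A conjecture from a 2024 AIM workshop~\cite{AIM}, recorded in~\cite{DKM,DDKMS,DKMMW}, says that degree $o(\log^2n)$ does not suffice to find an independent set of size $0.9\log_2n$ in $G(n,1/2)$. The greedy algorithm finds such a set. The authors of~\cite{DDKMS} take this as their reason for studying online algorithms, and suggest that LDPs may fail in a similar way for balanced independent sets.

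Behind these statements is a broader question: \emph{what can low-degree polynomials do on a dense random input?} We answer it for all objectives that depend continuously on the sizes of, and edge counts among, a bounded number of vertex sets of size $O(k)$.

\subsection{Summary of Main Results}

A \emph{two-layer algorithm} fixes a set of $O(k)$ vertices, the core, before seeing the input. It then accepts or rejects each other vertex $v$ by inspecting only the edges formed by $v$ and $r-1$ core vertices. As in~\cite{GJW,Wein}, an LDP is normalized so that its expected squared norm has the order of the size of its output.

\begin{theorem}[Informal version of Theorems~\ref{thm:ach},~\ref{thm:imp} and~\ref{thm:range}]
Up to arbitrarily small error, normalized polynomials of degree $D$ attain exactly the following profiles in $H_r(n,p)$.
\begin{enumerate}[label=(\roman*)]
\item For $D=o(\log n)$: the profiles of sets chosen without looking at the input.
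\item For $C\log n\le D=o(\log^{r/(r-1)}n)$: the profiles of two-layer algorithms.
\item For $D\ge C\log^{r/(r-1)}n$: all profiles that occur in the hypergraph.
\end{enumerate}
The constant $C$ depends on $r$, $p$, the profile and the error.
\end{theorem}

Part (ii) is the main result. It says that raising the degree from $O(\log n)$ to $o(\log^{r/(r-1)}n)$ gains nothing. It also says that every normalized LDP in this range is matched by a polynomial-time online algorithm of the simplest kind.

\begin{theorem}[Informal version of Corollaries~\ref{cor:sparse}--\ref{cor:bal}]
For normalized polynomials with degree in the range (ii), the following hold.
\begin{enumerate}[label=(\alph*)]
\item The least attainable edge density on $\xi\acomp$ vertices of $H_r(n,p)$ is given by an explicit formula. For $0<\xi\le r/(r-1)$ it is $p\bigl(1-(1-1/r)^{r-1}\bigr)$.
\item An empty blow-up of a fixed $r$-graph $F$, with parts of size $\Omega(k)$, can be found if and only if some vertex set meets every edge of $F$ exactly once.
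\item The threshold for $\gamma$-balanced independent sets in $H(r,n,p)$ is $\abal$.
\end{enumerate}
\end{theorem}

Thus polynomials separate the two models of~\cite{DDKMS}, which look alike to online algorithms. Part (a) contains the normalized form of the AIM conjecture as a special case. Part (c) shows that its analogue for balanced independent sets is false.

\subsection{Proof Overview}

The profiles that we must exclude include many that the greedy algorithm finds easily. We do not look for an overlap gap. Instead, we deform the algorithm until a first moment bound becomes sharp.

We first turn the polynomial into a \emph{sampler}: a weighting $w(H)$ of the vertices, with weights at most $1/k$, that is stable under edge flips. We then introduce a transport operation, which moves weight from a vertex $v$ at input $H$ to the same vertex at an input differing from $H$ in one edge. Suppose that this edge is spread over order $k^r$ choices. A sampler of degree $o(k^r)$ does not notice such a flip, so the operation preserves the law of the hypergraph induced on any bounded sample.

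Among all samplers with these sample laws, we choose one that minimizes $\E\|w\|_2^2$. Call a vertex \emph{heavy} if its weight is of order $1/k$, and \emph{light} otherwise. If flipping edges among heavy vertices often lowered their weights, transport would decrease $\E\|w\|_2^2$. Hence the weights are insensitive to these edges, and the heavy vertices span a quasirandom hypergraph.

The light vertices are numerous, so the first moment method controls them. Edges with at least two light vertices have density $p$, and each light vertex can bias its edges into the heavy set by at most $\log n$ in relative entropy. These are exactly the constraints on a two-layer algorithm whose core is the heavy set.

\subsection{Summary and Open Problems}

Our results describe all scales of the degree, but leave three questions open.

\paragraph{Critical windows.} How does the set of attainable profiles depend on $C$ when $D=C\log n$ or $D=C\log^{r/(r-1)}n$?

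\paragraph{Sparser inputs.} When $p\to0$, is there a hierarchy of degrees corresponding to algorithms with three, four or more layers?

\paragraph{Weaker normalization.} Our proof needs $\E\|f\|^2=O(k)$. What happens for polynomial threshold functions with no bound on the norm?

\section{Main Results}

We identify a hypergraph with its vector of edge indicators. Norms without a subscript are Euclidean, and ``whp'' means with probability $1-o(1)$ as $n\to\infty$.

\begin{definition}[Normalized polynomials]
A \emph{normalized polynomial of degree $D$} is a sequence of maps $f=(f_v)_v$ of the hypergraph and an independent random seed, with the following properties. For every value of the seed, each $f_v$ is a real polynomial of degree at most $D$ in the edge indicators. Moreover, $\E\|f\|^2=O(k)$. The \emph{list} of $f$ is $L=\{v:|f_v|\ge1\}$.
\end{definition}

Threshold rounding, as used in~\cite{GJW,Wein}, returns a subset of $L$. Our impossibility results hold for all subsets of $L$ simultaneously, so they allow unbounded computation in choosing the output.

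\begin{definition}[Profiles]
The \emph{profile} of disjoint vertex sets $S_1,\dots,S_s$ in $H$ is the pair $(x,z)$, where $x_i=|S_i|/k$ and, for $I=(i_1,\dots,i_r)\in[s]^r$,
\[
z_I=k^{-r}\,\bigl|\{(v_1,\dots,v_r)\in S_{i_1}\times\dots\times S_{i_r}:\{v_1,\dots,v_r\}\in H\}\bigr|.
\]
Distances between profiles are measured in the maximum norm.
\end{definition}

For a vector $a$ and a tuple of indices $J$, write $a_J$ for the product of the corresponding entries. Write $I\setminus j$ for $I$ with its $j$th entry deleted. Let $\KL(q\|p)$ be the relative entropy of $\mathrm{Ber}(q)$ with respect to $\mathrm{Ber}(p)$.

\begin{definition}[Two-layer profiles]
The set $\T_s$ consists of all $(x,z)$ of the form
\begin{equation}\label{eq:two}
x=a+c,\qquad z_I=p\,x_I+\sum_{j=1}^r c_{i_j}\,a_{I\setminus j}\,\bigl(q_{i_j,I\setminus j}-p\bigr).
\end{equation}
Here $a,c\in[0,\infty)^s$, the numbers $q_{i,J}\in[0,1]$ are symmetric in $J\in[s]^{r-1}$, and
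\begin{equation}\label{eq:budget}
\kappa_i:=\frac1{(r-1)!}\sum_{J\in[s]^{r-1}}a_J\,\KL(q_{i,J}\|p)\le1\qquad\text{for every }i\in[s].
\end{equation}
\end{definition}

One should think of $S_i$ as having $a_ik$ vertices in the core and $c_ik$ outside it. Each of the latter sees density $q_{i,J}$ among the core tuples of type $J$. The set $\T_s$ is closed, since the parameters range over a compact set when $x$ is bounded.

\subsection{Profiles in $H_r(n,p)$}

\begin{theorem}[Achievability]\label{thm:ach}
Let $P\in\T_s$ and $\eps>0$. There are a $\{0,1\}^n$-valued normalized polynomial of degree $O(\log n)$ and a fixed partition $U_1,\dots,U_s$ of $[n]$ such that whp the profile of $(L\cap U_1,\dots,L\cap U_s)$ is within $\eps$ of $P$. The list is computed by a polynomial-time online algorithm.
\end{theorem}

\begin{theorem}[Impossibility]\label{thm:imp}
Let $f$ be a normalized polynomial of degree $o(\log^{r/(r-1)}n)$. Fix $s\ge1$ and $\eps>0$. Then whp every $s$-tuple of disjoint subsets of $L$ has profile within $\eps$ of $\T_s$.
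\end{theorem}

The next theorem shows that the degrees in both statements are optimal.

\begin{theorem}\label{thm:range}
Fix $s\ge1$ and $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is normalized of degree $o(\log n)$, then whp every $s$-tuple of disjoint subsets of $L$ satisfies $|z_I-px_I|\le\eps$ for all $I$.
\item Fix a profile $P$, and let $\delta_n$ be the probability that some tuple in $H_r(n,p)$ has profile within $\eps$ of $P$. There is a normalized polynomial of degree $O(\log^{r/(r-1)}n)$ whose list contains a tuple with profile within $2\eps$ of $P$ with probability at least $\delta_n-\eps$.
\end{enumerate}
\end{theorem}

\subsection{Sparse Sets and Balanced Independent Sets}

For $\xi>0$, define
\[
d^*(\xi):=\min\Bigl\{p-r(1-t)t^{r-1}(p-q)\ :\ t,q\in[0,1],\ (\xi t)^{r-1}\KL(q\|p)\le\log b\Bigr\}.
\]

\begin{corollary}\label{cor:sparse}
Fix $\xi,\eps>0$ and consider $H_r(n,p)$. If $f$ is normalized of degree $o(\log^{r/(r-1)}n)$, then whp every subset of $L$ of size $\lfloor\xi\acomp\rfloor$ has edge density at least $d^*(\xi)-\eps$. Some normalized polynomial of degree $O(\log n)$ has whp a list of size $(\xi\pm\eps)\acomp$ and density at most $d^*(\xi)+\eps$. Moreover,
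\[
d^*(\xi)\ge p\bigl(1-(1-1/r)^{r-1}\bigr),\qquad\text{with equality when }\xi\le r/(r-1).
\]
\end{corollary}

Let $F$ be an $r$-graph on $[s]$ without isolated vertices. An \emph{empty blow-up of $F$ of order $\ell$} consists of disjoint sets $S_1,\dots,S_s$, each of size at least $\ell$, such that $z_I=0$ whenever the entries of $I$ form an edge of $F$. A \emph{crosscut} of $F$ is a vertex set that meets each edge exactly once. A graph has a crosscut if and only if it is bipartite.

\begin{corollary}\label{cor:blow}
Consider $H_r(n,p)$. If $F$ has a crosscut, then for some $\eps>0$ there is a normalized polynomial of degree $O(\log n)$ whose list whp contains an empty blow-up of $F$ of order $\eps k$. Otherwise, for every $\eps>0$ and every normalized polynomial of degree $o(\log^{r/(r-1)}n)$, whp the list contains none.
\end{corollary}

Fix $\gamma\in\mathbb Q_{>0}^r$ with $\sum_i\gamma_i=1$. As in~\cite{DW,DDKMS}, a vertex set of $H(r,n,p)$ is \emph{$\gamma$-balanced} if its proportions in the $r$ parts are $\gamma_1,\dots,\gamma_r$ in some order.

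\begin{corollary}\label{cor:bal}
Fix $\eps\in(0,1)$ and consider $H(r,n,p)$.
\begin{enumerate}[label=(\roman*)]
\item There is a normalized polynomial of degree at most $\log_bn$ whose list is independent and whp contains a $\gamma$-balanced set of size at least $(1-\eps)\abal$.
\item For every normalized polynomial of degree $o(\log^{r/(r-1)}n)$, whp the list contains no $\gamma$-balanced independent set of size at least $(1+\eps)\abal$.
\item For degree $o(\log n)$, the same holds with $\eps\abal$ in place of $(1+\eps)\abal$.
\end{enumerate}
\end{corollary}

\section{Further Background}

\paragraph{Low-degree optimization.}
Gamarnik, Jagannath and Wein~\cite{GJW} brought LDPs to random optimization, using the overlap gap property of Gamarnik and Sudan~\cite{GS}. Wein~\cite{Wein} found the sharp threshold for independent sets in sparse graphs and also discussed hardness in dense graphs. Huang and Sellke~\cite{HS} proved strong hardness at degree $o(\log^2n)$ in $G(n,1/2)$. These lower bounds concern sizes above the greedy threshold. Huang and Sellke also obtain low-degree upper bounds for spin glasses by truncating the orthogonal expansion of a stable function. We use that idea for Theorem~\ref{thm:range}(ii).

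\paragraph{Online algorithms and balanced sets.}
The online thresholds in~\cite{DDKMS} extend those of Gamarnik, K{\i}z{\i}lda\u{g} and Warnke~\cite{GKW} and of Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM}. The strategy of fixing all but one side of a balanced set and then filling the last side appears, for sparse inputs, in the work of Perkins and Wang~\cite{PW} and Dhawan and Wang~\cite{DW}. Two-layer algorithms generalize that strategy. Our contribution is the converse, Theorem~\ref{thm:imp}.

\paragraph{Tools.}
Lemma~\ref{lem:sample} is a weighted form of the known testability of partition properties~\cite{GGR,AFKK,FMS}. We include a proof by the conditioning method of~\cite{Mon,RT}. We also use the standard bound on discrepancy by signed counts of octahedra~\cite{CG,Gow}.

\section{Profiles in $H_r(n,p)$}

Note that $k^{r-1}=\log n$ and $k^r=\log^{r/(r-1)}n$. Let $\mu$ be the law of $H\sim H_r(n,p)$, and let $H^e$ be $H$ with the status of the $r$-set $e$ flipped. The ratio $\mu(H^e)/\mu(H)$ is bounded above and below by constants. For a vector-valued function $g$ of $H$, put
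\[
\En(g):=\sum_e\E\|g(H^e)-g(H)\|^2=\frac1{p(1-p)}\sum_S|S|\,\|\widehat g(S)\|^2,
\]
where $\widehat g(S)$ are the $p$-biased Fourier coefficients~\cite[Chapter~8]{OD}. In particular, $\En(g)=O(D\,\E\|g\|^2)$ if $g$ has degree at most $D$.

\subsection{Achievability Result}\label{sec:ach}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Let $(a,c,q)$ be parameters for $P$. By moving each $q_{i,J}$ slightly towards $p$ and using convexity of $\KL$, we may assume that every $\kappa_i<1$.

Fix disjoint sets $A_i$ of size $\lfloor a_ik\rfloor$, with union $A$. The \emph{type} of an $(r-1)$-subset of $A$ is the multiset of classes of its vertices. Let $N_J$ be the number of such subsets of type $J$. Call $v\notin A$ \emph{$i$-good} if, for every type $J$, exactly $\lfloor q_{i,J}N_J\rfloor$ subsets of that type form an edge with $v$. By Stirling's formula, this has probability
\[
\pi_i=\exp\Bigl(-\sum_{\text{types }J}N_J\KL(q_{i,J}\|p)+O(\log k)\Bigr)=n^{-\kappa_i+o(1)}.
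\]
We may therefore fix disjoint pools $Q_i\subseteq[n]\setminus A$ of size $\lfloor c_ik/\pi_i\rfloor=o(n)$. Set $f_v=1$ on $A$, set $f_v=\one\{v\text{ is $i$-good}\}$ on $Q_i$, and set $f_v=0$ elsewhere. Choose the partition so that $U_i\supseteq A_i\cup Q_i$.

Each $f_v$ depends on at most $\binom{|A|}{r-1}=O(\log n)$ indicators, which bounds its degree. Also $\E\|f\|^2=O(k)$. An online algorithm computes $L$ by exposing $A$ first.

The size of $L\cap Q_i$ is binomial with mean $c_ik+O(1)$, so it is $(c_i+o(1))k$ whp. The numbers of edges in $L$ with exactly one vertex outside $A$ are prescribed by goodness. No other $r$-subset of $L$ is read by $f$. Conditionally on $L$, these are therefore edges independently with probability $p$. Chebyshev's inequality now gives~\eqref{eq:two} up to $o(1)$, whp.
\end{proof}

\subsection{Impossibility for Low-Degree Polynomials}

We extend profiles to nonnegative vectors $u_1,\dots,u_s$ indexed by the vertices:
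\[
x_i=\|u_i\|_1,\qquad z_I=\sum_{v_1,\dots,v_r}\one\{\{v_1,\dots,v_r\}\in H\}\prod_{j=1}^ru_{i_j}(v_j).
\]
Sets correspond to $u_i=\one_{S_i}/k$. For a sequence of vertices, let $H[v_1,\dots,v_m]$ be the $r$-graph on $[m]$ in which $r$ indices form an edge when the corresponding vertices are distinct and form an edge of $H$. For an $r$-graph $F$ on $[m]$ and a nonnegative vector $w$, define
\begin{align*}
t_F(H,w)&:=\sum_{v_1,\dots,v_m}\one\{H[v_1,\dots,v_m]=F\}\prod_{j=1}^mw_{v_j},\\
\disc(H,w)&:=\max_{0\le u_1,\dots,u_r\le w}\Bigl|\sum_{v_1,\dots,v_r}\bigl(\one\{\{v_1,\dots,v_r\}\in H\}-p\bigr)\prod_{j=1}^ru_j(v_j)\Bigr|.
\end{align*}

Fix a constant $\Gamma\ge1$. All objects below are sequences indexed by $n$ in some infinite set, and we pass to subsequences freely.

\begin{definition}[Samplers]
A \emph{sampler} is a sequence of maps $H\mapsto w(H)\in[0,1/k]^n$ such that $\|w(H)\|_1\le\Gamma$ for all $H$, and $\En(\sqrt w)=o(k^r)$. Here and below, roots and powers are taken coordinatewise. Two samplers $w,w'$ are \emph{equivalent} if
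\[
\E\bigl|t_F(H,w(H))-t_F(H,w'(H))\bigr|\to0\qquad\text{for every fixed }F.
\]
\end{definition}

The main step is the following proposition.

\begin{proposition}\label{prop:key}
Along a subsequence, every sampler is equivalent to a sampler $w$ with $\E\disc(H,kw^2)\to0$.
\end{proposition}

We combine it with two lemmas. Let $\Lambda(\lambda):=\log(1-p+pe^\lambda)$, so that $\KL(q\|p)=\sup_\lambda(\lambda q-\Lambda(\lambda))$.

\begin{lemma}\label{lem:sample}
Consider a sequence of $r$-graphs $H$ and nonnegative vectors $w,w'$ of $\ell^1$-norm at most $\Gamma$, with $t_F(H,w)-t_F(H,w')\to0$ for every $F$. For any nonnegative $u_1,\dots,u_s$ with $\sum_iu_i\le w$, there are nonnegative $u'_1,\dots,u'_s$ with $\sum_iu'_i\le w'$ whose profile differs from that of $(u_i)$ by $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:first}
Fix a finite set $\mathcal C$ and a symmetric function $\lambda:\mathcal C^r\to\R$. Whp, for all nonnegative vectors $(\zeta_i)_{i\in\mathcal C}$ with $\sum_i\zeta_i\le1$ coordinatewise,
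\[
\frac1{r!}\sum_{I\in\mathcal C^r}\ \sum_{v_1,\dots,v_r\text{ distinct}}\bigl(\lambda_I\one\{\{v_1,\dots,v_r\}\in H\}-\Lambda(\lambda_I)\bigr)\prod_{j=1}^r\zeta_{i_j}(v_j)\ \le\ \log(n\log n)\sum_i\|\zeta_i\|_1.
\]
\end{lemma}

We prove Proposition~\ref{prop:key} in Sections~\ref{sec:slow}--\ref{sec:quasi} and the lemmas in Section~\ref{sec:lemmas}. First we deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Call a tuple \emph{far} if its profile is at distance more than $\eps$ from $\T_s$. Suppose that, for infinitely many $n$, the list contains a far tuple with probability at least $\delta>0$. Let $\E\|f\|^2\le Ck$. By averaging, some value of the seed satisfies
\[
\P[L\text{ contains a far tuple}]-\frac{\delta}{2Ck}\E\|f\|^2\ge\frac\delta2.
\]
Fix this seed. The probability is then at least $\delta/2$, and $\E\|f\|^2\le2Ck/\delta$. For a large constant $\Gamma$, the event $\mathcal G$ that $L$ contains a far tuple and $\|f\|^2\le\Gamma k$ has probability at least $\delta/4$.

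Define $\sqrt{w^0}$ as the projection of $(\min\{|f_v|,1\}/\sqrt k)_v$ onto the Euclidean ball of radius $\sqrt\Gamma$. Then $\En(\sqrt{w^0})\le\En(f)/k=o(k^r)$, so $w^0$ is a sampler. On $\mathcal G$, it equals $1/k$ on $L$. Let $w$ be the equivalent sampler from Proposition~\ref{prop:key}.

By a diagonal choice, there is a sequence of hypergraphs $H\in\mathcal G$ with three properties:
\begin{itemize}
\item $t_F(H,w)-t_F(H,w^0)\to0$ for every $F$;
\item $\disc(H,kw^2)\to0$;
\item for every rational $\lambda$, the conclusion of Lemma~\ref{lem:first} holds for all large $n$.
\end{itemize}
Choose a far tuple in each list. Along a subsequence, its profile converges to some $P\notin\T_s$. By Lemma~\ref{lem:sample}, there are $u_1,\dots,u_s$ with $\sum_iu_i\le w$ whose profile also converges to $P$.

Fix $\theta\in(0,1)$. Split $u_i$ into a \emph{heavy} part, supported on $\{v:kw_v\ge\theta\}$, and a \emph{light} part, supported on the complement. These $2s$ vectors have a profile $(\tilde x,\tilde z)$. Let $(x^*,z^*)$ be a subsequential limit of it, as first $n\to\infty$ and then $\theta\to0$. Write $a_i$ and $c_i$ for the entries of $x^*$ belonging to the heavy and light parts of $u_i$. For an $r$-tuple $I$ of the $2s$ parts, let $\ell(I)$ be its number of light entries. We consider three cases.

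\smallskip\noindent\textbf{Case 1: $\ell(I)=0$.}
Every heavy part is at most $kw^2/\theta$. Hence $|\tilde z_I-p\tilde x_I|\le\theta^{-r}\disc(H,kw^2)$, and so $z^*_I=px^*_I$.

\smallskip
For the other cases, take $\mathcal C$ to be a subset of the $2s$ parts. Obtain $\zeta$ by multiplying heavy parts by $k$ and light parts by $k/\theta$. The resulting vectors sum to at most $1$. Apply Lemma~\ref{lem:first} and multiply by $\theta/k^r$. Tuples with a repeated vertex contribute $o(1)$, so for rational $\lambda$,
\begin{equation}\label{eq:dual}
\frac1{r!}\sum_{I\in\mathcal C^r}\theta^{1-\ell(I)}\bigl(\lambda_I\tilde z_I-\Lambda(\lambda_I)\tilde x_I\bigr)\le\Gamma\theta+\sum_{i\in\mathcal C\text{ light}}\tilde x_i+o(1).
\end{equation}

\noindent\textbf{Case 2: $\ell(I)\ge2$.}
Use one value $\lambda$ on the permutations of $I$, and zero elsewhere. In the limit,~\eqref{eq:dual} gives $\lambda z^*_I\le\Lambda(\lambda)x^*_I$ for all rational $\lambda$. Since $\Lambda(0)=0$ and $\Lambda'(0)=p$, again $z^*_I=px^*_I$.

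\smallskip\noindent\textbf{Case 3: $\ell(I)=1$.}
Suppose $I$ consists of the light part of $u_i$ and the heavy parts indexed by $J\in[s]^{r-1}$. Write $z^*_I=c_ia_Jq_{i,J}$ with $q_{i,J}\in[0,1]$, taking $q_{i,J}=p$ if $c_ia_J=0$. Let $\mathcal C$ consist of this light part and all the heavy parts, and support $\lambda$ on tuples with exactly one light entry. In the limit,~\eqref{eq:dual} gives
\[
\frac{c_i}{(r-1)!}\sum_Ja_J\bigl(\lambda_Jq_{i,J}-\Lambda(\lambda_J)\bigr)\le c_i
\]
for all symmetric rational $(\lambda_J)$. If $c_i>0$, taking the supremum gives~\eqref{eq:budget}. If $c_i=0$, then $\kappa_i=0$.

\smallskip
Summing over the $2^r$ heavy and light refinements of each tuple in $[s]^r$ shows that $P$ has the form~\eqref{eq:two}. Thus $P\in\T_s$, a contradiction.
\end{proof}

\subsubsection{Slow Maps and Transport}\label{sec:slow}

Call a sequence of vector-valued functions $g$ of $H$ \emph{slow} if $\E\|g\|^2=O(1)$ and $\En(g)=o(k^r)$. Call it \emph{bounded} if $\sup_H\|g(H)\|=O(1)$. If the coordinates of $g$ are indexed by $r$-sets $e$, or by pairs $(e,v)$, define its \emph{shift} by
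\[
g^\sharp_{e,v}(H):=\sqrt{\mu(H^e)/\mu(H)}\ g_{e,v}(H^e).
\]
Then $g^{\sharp\sharp}=g$ and $\E\|g^\sharp\|^2=\E\|g\|^2$.

\begin{lemma}\label{lem:slow}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item Applying an $O(1)$-Lipschitz map that sends $0$ to $0$ to a bounded number of slow maps gives a slow map. In particular, this covers taking norms of blocks of coordinates, projecting blocks onto centered balls, and tensoring bounded slow maps.
\item If $w$ is a sampler and $\phi$ is a fixed Lipschitz function with $\phi(0)=0$, then $(\phi(kw_v)/\sqrt k)_v$ is bounded and slow.
\item Suppose in addition that $(g_{e,v})$ is slow and that $\sum_eg_{e,v}^2=O(1/k)$ uniformly in $v$ and $H$. Then $(g_{e,v}\phi(kw_v))$ is slow.
\item The shift of a slow map is slow.
\item Suppose $0\le\beta_e(H)=O(k^{-r})$ uniformly and $\E\sum_e\beta_e=O(1)$. If $\sqrt u$ is bounded and slow, then $\E\sum_e\beta_e(H)\|u(H^e)-u(H)\|_1=o(1)$.
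\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), the map $t\mapsto\phi(kt^2)/\sqrt k$ is $O(1)$-Lipschitz on $[0,k^{-1/2}]$. For (c), a flip changes the product by at most a constant times the sum of the changes in $g$ and in $\phi(kw)/\sqrt k$, all measured in Euclidean norm.

For (d), consider the contribution of a coordinate $(e,v)$ and a flip $e'$ to $\En$. If $e'\ne e$, the substitution $H\mapsto H^e$ shows that it is the same for $g^\sharp$ as for $g$. The terms with $e'=e$ sum to $O(\E\|g\|^2)=o(k^r)$.

For (e), Cauchy--Schwarz gives $\|u(H^e)-u(H)\|_1=O(\|\sqrt{u(H^e)}-\sqrt{u(H)}\|)$. A second application bounds the expectation by a constant times
\[
\Bigl(\E\sum_e\beta_e^2\Bigr)^{1/2}\En(\sqrt u)^{1/2}=O(k^{-r/2})\cdot o(k^{r/2}).\qedhere
\]
\end{proof}

In the next lemma, $h_{e,v}(H)^2$ is the weight that $v$ receives at input $H$ from input $H^e$.

\begin{lemma}[Transport]\label{lem:transport}
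Let $w$ be a sampler. Let $h=(h_{e,v})_{v\in e}$ satisfy $\E\|h\|^2=O(1)$ and $h_{e,v}^2=O(k^{-r})$ uniformly. Put
\[
w'_v:=w_v+\sum_{e\ni v}h_{e,v}^2-\sum_{e\ni v}(h^\sharp_{e,v})^2.
\]
Suppose that $0\le w'\le1/k$ and that $\sqrt{w'}$ is bounded and slow. Then $\E\bigl(t_F(H,w')-t_F(H,w)\bigr)^2\to0$ for every $F$.
\end{lemma}

\begin{proof}
Fix $m$, a function $\Phi$ from $r$-graphs on $[m]$ to $[0,1]$, and $u_2,\dots,u_m\in\{w,w'\}$. Define
\[
R(H,v):=\sum_{v_2,\dots,v_m}\Phi(H[v,v_2,\dots,v_m])\prod_{j=2}^mu_j(H)_{v_j}.
\]
Substituting $H\mapsto H^e$ in the terms containing $h^\sharp$ gives
\[
\E\sum_v(w'_v-w_v)R(H,v)=\E\sum_{e}\sum_{v\in e}h_{e,v}(H)^2\bigl(R(H,v)-R(H^e,v)\bigr).
\]
Since $r\ge2$, flipping $e$ changes $H[v,v_2,\dots,v_m]$ only if some $v_j$ with $j\ge2$ lies in $e$. Such tuples have total weight $O(1/k)$. Hence
\[
|R(H,v)-R(H^e,v)|=O\Bigl(\frac1k+\sum_{j=2}^m\|u_j(H^e)-u_j(H)\|_1\Bigr),
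\]
and the expectation above is $o(1)$ by Lemma~\ref{lem:slow}(e).

Thus replacing $w$ by $w'$ in one position of an expected weighted count changes it by $o(1)$. The quantities $\E\,t_F(H,w)^2$, $\E\,t_F(H,w)t_F(H,w')$ and $\E\,t_F(H,w')^2$ are such counts, with a common $\Phi$ on twice as many vertices as $F$. They therefore agree up to $o(1)$.
\end{proof}

\subsubsection{Minimal Samplers}

Put $\Psi(w):=k\,\E\|w\|^2\in[0,\Gamma]$. Call a sampler $w$ \emph{minimal} if $\Psi(w)$ converges, and every equivalent sampler $w'$, defined along any subsequence, has $\liminf\Psi(w')\ge\lim\Psi(w)$.

\begin{lemma}\label{lem:exist}
Along a subsequence, every sampler $w^0$ is equivalent to a minimal sampler.
\end{lemma}

\begin{proof}
Let $\mathcal W_{n,j}$ be the set of maps $w$ into $[0,1/k]^n$ such that $\|w\|_1\le\Gamma$, $\En(\sqrt w)\le k^r/j$, and $\E|t_F(H,w)-t_F(H,w^0)|\le1/j$ for all $F$ on at most $j$ vertices. For fixed $j$ and large $n$, this set contains $w^0$.

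Pass to a subsequence along which $\inf_{\mathcal W_{n,j}}\Psi$ converges for each $j$, say to $\psi_j$. The numbers $\psi_j$ increase to a limit $\psi$. Taking $j(n)\to\infty$ slowly, choose $w\in\mathcal W_{n,j(n)}$ with $\Psi(w)\to\psi$. This is a sampler equivalent to $w^0$. Any equivalent sampler eventually lies in $\mathcal W_{n,j}$ for each fixed $j$, so its $\Psi$ has lower limit at least $\psi$.
\end{proof}

For a sampler $w$, write $y:=kw$ and $W_\theta(H):=\{v:y_v(H)\ge\theta\}$. Note that $|W_\theta(H)|\le\Gamma k/\theta$. Call a pair $(H,e)$ \emph{$\theta$-pivotal} if $e\subseteq W_\theta(H)$ and $y_v(H^e)\le y_v(H)-\theta$ for some $v\in e$.

\begin{lemma}\label{lem:pivot}
If $w$ is minimal, then for each fixed $\theta\in(0,1)$, the expected number of $e$ for which $(H,e)$ is $\theta$-pivotal is $o(k^r)$.
\end{lemma}

\begin{proof}
Suppose that, along a subsequence, the expectation is at least $\delta k^r$ with $\delta>0$. We will transport weight along pivotal pairs and decrease $\Psi$. For $0\le\alpha<\beta$, let $\phi_{\alpha,\beta}$ be the function equal to $0$ up to $\alpha$, equal to $1$ from $\beta$ on, and linear in between. Put
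\[
g_e(H):=k^{-r/2}\prod_{v\in e}\phi_{\theta/2,\theta}(y_v(H)).
\]
By Lemma~\ref{lem:slow}, $g$ is bounded and slow, and $g^\sharp$ is slow. Also $\sum_{e\ni v}g_e^2=O(1/k)$ for each $v$. Give the pair $(H,e)$ the mass
\[
\mu(H)\,g_e(H)^2=\mu(H^e)\,g^\sharp_e(H^e)^2.
\]
The pivotal pairs have total mass at least $\delta$.

\smallskip\noindent\textbf{Step 1: avoiding congested destinations.}
Let $M\ge1$ be a large constant. In this step, implicit constants do not depend on $M$.

First discard the pairs with $\|g^\sharp(H^e)\|^2>M$. Each of them satisfies $\|g^\sharp(H)\|^2>M/4$ or $\|g^\sharp(H^e)-g^\sharp(H)\|^2>M/4$. By Markov's inequality, their mass is at most
\[
\frac4M\Bigl(\sup_H\|g(H)\|^2\cdot\E\|g^\sharp\|^2+k^{-r}\En(g^\sharp)\Bigr)=O(1/M).
\]

Call $v$ \emph{crowded} at $H'$ if $\sum_{e\ni v}g^\sharp_e(H')^2>M^2/k$. Let $U(H')$ consist of $W_{\theta/2}(H')$ and the crowded vertices. If $\|g^\sharp(H')\|^2\le M$, then at most $rk/M$ vertices are crowded, and $|U(H')|=O(k)$. In that case $U(H')$ contains only $O(k^r/M)$ sets $e$ with a crowded vertex. Next discard the remaining pairs $(H,e)$ for which $e\subseteq U(H^e)$ and $e$ has a vertex crowded at $H^e$. Since $(g^\sharp_e)^2=O(k^{-r})$, their mass is again $O(1/M)$.

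Fix $M$ so that pivotal pairs of mass at least $\delta/2$ remain. Each of them has a vertex $v\in e$ such that
\begin{equation}\label{eq:down}
v\text{ is not crowded at }H^e\qquad\text{and}\qquad y_v(H^e)\le y_v(H)-\theta/2.
\end{equation}
Indeed, if $e\subseteq U(H^e)$, then no vertex of $e$ is crowded, and we use the vertex from the definition of a pivotal pair. Otherwise any $v\in e\setminus U(H^e)$ will do.

Put $\eta:=\theta/8$. Round $y_v(H^e)$ up to a multiple of $\eta$, apply the pigeonhole principle, and pass to a subsequence. We obtain constants $\tau\in[0,1-3\eta]$ and $\delta'>0$ such that remaining pairs of mass at least $\delta'$ have a vertex $v$ satisfying~\eqref{eq:down} and
\begin{equation}\label{eq:levels}
y_v(H^e)\le\tau,\qquad y_v(H)\ge\tau+3\eta.
\end{equation}

\noindent\textbf{Step 2: the flow.}
For $v\in e$, let $g^+_{e,v}:=g_e\,\phi_{\tau+2\eta,\tau+3\eta}(y_v)$. Obtain $h$ from $(g^+)^\sharp$ by three operations, in order:
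\begin{enumerate}
\item for each $v$, project the block of coordinates $(e,v)$ onto the ball of radius $M/\sqrt k$;
\item project the whole vector onto the ball of radius $\sqrt{rM}$;
\item multiply each coordinate $(e,v)$ by $1-\phi_{\tau,\tau+\eta}(y_v)$.
\end{enumerate}
By Lemma~\ref{lem:slow}(a), (c) and (d), both $h$ and $h^\sharp$ are slow. Here the first operation supplies the hypothesis of (c) for the third. We have $0\le h\le(g^+)^\sharp$. Hence $h_{e,v}^2=O(k^{-r})$ and $0\le h^\sharp\le g^+$.

Put $\fin_v:=\sum_eh_{e,v}^2$ and $\fout_v:=\sum_e(h^\sharp_{e,v})^2$. Both vectors have entries $O(1/k)$ and $\ell^1$-norm $O(1)$, uniformly in $H$, and their square roots are slow. By construction,
\begin{equation}\label{eq:support}
\fin_v>0\ \Longrightarrow\ y_v<\tau+\eta,\qquad\qquad\fout_v>0\ \Longrightarrow\ y_v>\tau+2\eta.
\end{equation}
For the pairs and vertices in~\eqref{eq:levels}, none of the three operations changes the coordinate $(e,v)$ at $H^e$, so $h_{e,v}(H^e)=g^\sharp_e(H^e)$. Therefore
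\begin{equation}\label{eq:mass}
\E\|\fin\|_1=\E\|\fout\|_1=\E\|h\|^2\ge\delta'.
\end{equation}

\noindent\textbf{Step 3: a better sampler.}
For a small constant $\sigma>0$, set $w':=w+\sigma(\fin-\fout)$. By~\eqref{eq:support}, we have $\sigma\,\fout\le w/2$ and $w'\le1/k$ once $\sigma$ is small. The map $(\alpha,\beta)\mapsto\sqrt{\alpha^2-\beta^2}$ is Lipschitz on the cone $0\le\beta\le\alpha/\sqrt2$. Hence $\sqrt{w-\sigma\,\fout}$ is bounded and slow, and then so is $\sqrt{w'}$. Lemma~\ref{lem:transport} thus applies to $\sqrt\sigma\,h$.

Taking $F$ to be a single vertex gives $\E\bigl|\|w'\|_1-\|w\|_1\bigr|\to0$. Consequently $w'':=w'\min\{1,\Gamma/\|w'\|_1\}$ satisfies $\E\|w''-w'\|_1\to0$. Its square root is the projection of $\sqrt{w'}$ onto a ball. So $w''$ is a sampler equivalent to $w$. By~\eqref{eq:support} and~\eqref{eq:mass},
\begin{align*}
\Psi(w'')\le\Psi(w')&=\Psi(w)+2\sigma\,\E\sum_vy_v(\fin_v-\fout_v)+\sigma^2k\,\E\|\fin-\fout\|^2\\
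&\le\Psi(w)-2\sigma\eta\delta'+O(\sigma^2).
\end{align*}
For small $\sigma$, this contradicts minimality.
\end{proof}

\subsubsection{Quasirandomness: Proof of Proposition~\ref{prop:key}}\label{sec:quasi}

By Lemma~\ref{lem:exist}, it suffices to treat a minimal sampler $w$. Put $\omega:=kw^2\le w$ and $\omega_e:=\prod_{v\in e}\omega_v=k^{-r}\prod_{v\in e}y_v^2$. We first show that
\begin{equation}\label{eq:nodrop}
\E\sum_e\bigl(\omega_e(H)-\omega_e(H^e)\bigr)_+\to0.
\end{equation}
Fix $\theta\in(0,1)$. If $e\not\subseteq W_\theta(H)$, then $\omega_e\le\theta\prod_{v\in e}w_v$, so these sets contribute at most $\theta\Gamma^r$. There are at most $(\Gamma k/\theta)^r$ other sets. Each one that is not $\theta^{r+1}$-pivotal contributes at most $2r\theta^{r+1}k^{-r}$. The pivotal ones contribute $o(1)$ in total, by Lemma~\ref{lem:pivot}. The sum is thus $O(\theta)+o(1)$, which proves~\eqref{eq:nodrop}.

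Write $X(v_1,\dots,v_r):=\one\{\{v_1,\dots,v_r\}\in H\}-p$. Applying Cauchy--Schwarz once in each of the $r$ variables gives the box norm inequality
\[
\disc(H,\omega)^{2^r}\le O(1)\cdot B(H),\qquad
B(H):=\sum_{v^0,v^1\in[n]^r}\ \prod_{j=1}^r\omega_{v_j^0}\omega_{v_j^1}\prod_{\iota\in\{0,1\}^r}X(v_1^{\iota_1},\dots,v_r^{\iota_r}).
\]
It remains to show that $\E B\to0$.

Terms with a repeated vertex contribute $O(1/k)$. In any other term, let $e$ and $e'$ be the sets of entries of $v^0$ and $v^1$. The factor $X(v^0)$ has mean zero, and no other factor $X$ depends on the status of $e$. Averaging over that status bounds the expectation of the term by
\[
\E\bigl|(\omega_e\omega_{e'})(H)-(\omega_e\omega_{e'})(H^e)\bigr|.
\]
By the substitution $H\mapsto H^e$, this is at most a constant times the expected positive part of the same difference. For nonnegative numbers, $(\alpha\beta-\alpha'\beta')_+\le(\alpha-\alpha')_+\beta+\alpha|\beta-\beta'|$. Summing over $e$ and $e'$ gives
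\[
\E B\le O\Bigl(\frac1k+\E\sum_e\bigl(\omega_e(H)-\omega_e(H^e)\bigr)_++\E\sum_e\omega_e(H)\,\|w(H^e)-w(H)\|_1\Bigr).
\]
The second term tends to zero by~\eqref{eq:nodrop}, and the third by Lemma~\ref{lem:slow}(e). \qed

\subsubsection{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:first}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Rescale so that $\Gamma=1$. Add an isolated dummy vertex carrying the missing weight, so that $w$ and $w'$ become probability vectors. Fix $\eps>0$ and a large integer $m$. It suffices to achieve error $\eps+O(m^{-1/4})$ for all late terms of the sequence.

A \emph{sample} consists of independent vertices $X_1,\dots,X_m$. We record $H[X_1,\dots,X_m]$ and which of the $X_j$ are the dummy. The probability of each record is a polynomial in the numbers $t_F$. Hence the laws of the record under $w$ and under $w'$ differ by $o(1)$.

A coloring $\chi:[m]\to\{0,\dots,s\}$ has an empirical profile. Its entry $x_i$ is the fraction of indices with color $i$. Its entry $z_I$ is the fraction of ordered $r$-tuples of distinct indices that have colors $I$ and form an edge. Call $\chi$ \emph{good} if dummies receive color $0$ and the empirical profile is within $\eps$ of the profile of $(u_i)$.

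For a sample from $w$, independently give $j$ color $i\ge1$ with probability $u_i(X_j)/w_{X_j}$, and color $0$ otherwise. By Chebyshev's inequality, this is good with probability $1-O(1/(\eps^2m))$. So a sample from $w'$ has a good coloring with probability at least $1/2$. Condition on this event, choose a good coloring uniformly, and put $Z_j:=(X_j,\chi(j))$. The sequence $(Z_j)$ is exchangeable.

Let $\nu$ be the product of $w'$ and the uniform law on colors. For each $j$,
\begin{equation}\label{eq:dom}
\operatorname{law}(Z_1,\dots,Z_j,X_{j+1},\dots,X_m)\le2(s+1)^j\,\nu^{\otimes j}\otimes(w')^{\otimes(m-j)}.
\end{equation}
Let $\rho_j$ be the conditional law of $Z_{j+1}$ given $Z_{\le j}$, and put $d_j:=\E\KL(\rho_j\|\nu)$. By exchangeability and convexity, $d_j$ is nondecreasing. The chain rule and~\eqref{eq:dom} give $\sum_{i<2j}d_i=O(j)$, so $d_j=O(1)$ for $j\le m/2$. Thus some $j\le\sqrt m$ has $d_{j+r}-d_j=O(m^{-1/2})$. For this $j$,
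\[
\E\KL\bigl(\operatorname{law}(Z_{j+1},\dots,Z_{j+r}\mid Z_{\le j})\,\big\|\,\rho_j^{\otimes r}\bigr)=\sum_{i=0}^{r-1}(d_{j+i}-d_j)=O(m^{-1/2}).
\]
Relative entropy with respect to a product measure is superadditive, so~\eqref{eq:dom} also gives
\[
\E\KL\bigl(\operatorname{law}(X_{j+1}\mid Z_{\le j})\,\big\|\,w'\bigr)\le\frac{O(j+1)}{m-j}=O(m^{-1/2}).
\]

Fix a value of $Z_{\le j}$ for which both divergences are $O(m^{-1/2})$. Define $u'_i(v):=w'_v\,\rho_j(i\mid v)$, with the value zero when the conditional probability is undefined. These vectors vanish at the dummy and sum to at most $w'$. By Pinsker's inequality and exchangeability, their profile is within $O(m^{-1/4})$ of the conditional mean of the empirical profile of the last $m-j$ indices. Since the coloring is always good, that mean is within $\eps+O(j/m)$ of the profile of $(u_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
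For a set $S\subseteq[n]$ and a coloring $\chi:S\to\mathcal C$, let
\[
Y_\chi:=\sum_{e\in\binom Sr}\bigl(\lambda_{\chi(e)}\one\{e\in H\}-\Lambda(\lambda_{\chi(e)})\bigr).
\]
Then $\E e^{Y_\chi}=1$. By Markov's inequality, the probability that $Y_\chi>|S|\log(n\log n)$ for some $S$ and $\chi$ is at most $\sum_{N\ge1}(|\mathcal C|/\log n)^N=o(1)$. Suppose that this does not occur. Independently give each vertex $v$ color $i$ with probability $\zeta_i(v)$, leaving it uncolored with the remaining probability. Taking expectations in $Y_\chi\le|S|\log(n\log n)$ gives the claim.
\end{proof}

\subsection{Sharpness of the Range of Degrees}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
(i) As in the proof of Theorem~\ref{thm:imp}, we may fix the seed. Hypercontractivity for the $p$-biased measure~\cite[Chapter~10]{OD} gives $\E f_v^4\le C_p^D(\E f_v^2)^2$ for polynomials of degree $D$, where $C_p$ depends only on $p$. Let $U:=\{v:\E f_v^2\ge C_p^{-D}k^{-2}\}$. This set does not depend on $H$, and $|U|=O(C_p^Dk^3)=n^{o(1)}$. Moreover,
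\[
\P[L\not\subseteq U]\le\sum_{v\notin U}\E f_v^4\le k^{-2}\,\E\|f\|^2=o(1).
\]
For fixed $\Gamma$, there are $\exp(o(k^r))$ tuples of disjoint subsets of $U$ with total size at most $\Gamma k$. By Hoeffding's inequality, each violates the conclusion with probability $\exp(-\Omega(k^r))$. Finally, $\P[|L|>\Gamma k]=O(1/\Gamma)$, and $\Gamma$ is arbitrary.

(ii) Fix an ordering of all tuples. Let $K(H)$ be the union of the first tuple with profile within $\eps$ of $P$, or the empty set if there is none. Then $|K|=O(k)$. If $e$ is contained in neither $K(H)$ nor $K(H^e)$, then a tuple selected at either input also qualifies at the other, so $K(H)=K(H^e)$. It follows that $g:=\one_K$ has $\En(g)=O(k^{r+1})$.

Let $g^{\le D}$ be the Fourier truncation of $g$ at degree $D=Ck^r$. Then $\E\|g-g^{\le D}\|^2\le\En(g)/D=O(k/C)$. The polynomial $f:=2g^{\le D}$ is normalized and satisfies $\E|K\setminus L|=O(k/C)$. Deleting $K\setminus L$ changes the profile by $O(|K\setminus L|/k)$. For large $C$, Markov's inequality completes the proof.
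\end{proof}

\section{Sparse Sets and Balanced Independent Sets}

Since $\T_s$ is closed, Theorem~\ref{thm:imp} shows that whp the profiles of tuples in the list avoid a neighborhood of any fixed compact set disjoint from $\T_s$. It remains to read off the relevant parts of $\T_s$.

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $s=1$ and $x=\xi\acomp/k$, so that $x^{r-1}=\xi^{r-1}(r-1)!/\log b$. Write $a=tx$ and $c=(1-t)x$. The edge density of the set is $z/x^r+o(1)$. Conditions~\eqref{eq:two} and~\eqref{eq:budget} become
\[
z/x^r=p-r(1-t)t^{r-1}(p-q),\qquad(\xi t)^{r-1}\KL(q\|p)\le\log b.
\]
The first two claims follow from Theorems~\ref{thm:imp} and~\ref{thm:ach}. The maximum of $r(1-t)t^{r-1}$ is $(1-1/r)^{r-1}$, attained at $t=1-1/r$. Since $\KL(0\|p)=\log b$, the choice $q=0$ is feasible for this $t$ when $\xi\le r/(r-1)$.
\end{proof}

The other two corollaries rest on one observation.

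\begin{lemma}\label{lem:zero}
Let $(x,z)\in\T_s$ have parameters $(a,c,q)$. Suppose that $I$ has distinct entries, $x_I>0$ and $z_I=0$. Then exactly one entry $i$ of $I$ has $c_i>0$. Moreover, if $J$ consists of the other entries, then $x_J\log b\le1$.
\end{lemma}

\begin{proof}
Expand $x_I=\prod_j(a_{i_j}+c_{i_j})$ into $2^r$ terms. By~\eqref{eq:two}, $z_I$ is the sum of these terms with nonnegative coefficients, and the coefficient is $p$ unless the term has exactly one factor $c$. So every nonzero term has exactly one such factor.

Apply this to the term that uses $c_i$ whenever $c_i>0$ and $a_i$ otherwise. It is nonzero, which proves the first claim. Now $a_J=x_J$ and $q_{i,J}=0$. The $(r-1)!$ permutations of $J$ contribute $x_J\log b$ to $\kappa_i$, which proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blow}]
By shrinking the sets, we may assume that every $x_i$ tends to $\eps$. If a two-layer profile with these sizes vanishes on the edges of $F$, then $\{i:c_i>0\}$ is a crosscut, by Lemma~\ref{lem:zero}. Theorem~\ref{thm:imp} therefore gives the second claim.

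Conversely, let $Y$ be a crosscut. Take $(a_i,c_i)=(0,2\eps)$ for $i\in Y$, take $(a_i,c_i)=(2\eps,0)$ otherwise, and set every $q_{i,J}=0$. For small $\eps$ we have $\kappa_i<1$, so the construction of Section~\ref{sec:ach} applies without perturbing $q$. Its list contains no edge with exactly one vertex outside the core, and so it is whp an empty blow-up of order $\eps k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bal}]
For (i), denote the parts by $V_1,\dots,V_r$, and assume that $\gamma_r=\max_i\gamma_i$. Put $\alpha:=(1-\eps/2)\abal$. For $i<r$, fix $A_i\subseteq V_i$ of size $\lfloor\gamma_i\alpha\rfloor$. Then $N:=\prod_{i<r}|A_i|\le(1-\eps/2)\log_bn$, so we can fix $Q\subseteq V_r$ of size $\lceil\gamma_r\alpha b^N\rceil$. Set $f_v=1$ on the sets $A_i$, set
\[
f_v=\prod_{(v_1,\dots,v_{r-1})\in A_1\times\dots\times A_{r-1}}\one\{\{v_1,\dots,v_{r-1},v\}\notin H\}\qquad\text{for }v\in Q,
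\]
and set $f_v=0$ elsewhere. This polynomial is normalized, has degree $N$, and has an independent list. The size of $L\cap Q$ is binomial with mean $\gamma_r\alpha+O(1)$, which tends to infinity. Hence whp $L$ contains a $\gamma$-balanced set of size $(1-o(1))\alpha$.

For (ii) and (iii), regard $f$ as a polynomial on $H_r(rn,p)$ that ignores the edges not meeting every part. Replacing $n$ by $rn$ changes $k$ by a factor $1+o(1)$. A $\gamma$-balanced independent set of size at least $\alpha=\Theta(k)$ contains a tuple with $x_i=\gamma_i\alpha/k+o(1)$ and $z_{(1,\dots,r)}=0$. This proves (iii), by Theorem~\ref{thm:range}(i).

For $\alpha=(1+\eps)\abal$, the limiting sizes satisfy
\[
\Bigl(\prod_{j\ne i}x_j\Bigr)\log b\ge(1+\eps)^{r-1}>1\qquad\text{for every }i.
\]
By Lemma~\ref{lem:zero}, no such profile lies in $\T_r$. Theorem~\ref{thm:imp} gives (ii).
\end{proof}

\end{document}
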